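# THE PRICE OF UNFREEZING THE PRIOR: MINIMAX ADAPTATION OVER CONVEX SHIFT CLASSES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A Prior-Data Fitted Network (PFN) can be adapted by estimating a new prior from the data histories of $T$ deployment tasks. The regret rate known for Adaptive-PFN requires a finite-dimensional, identified shift. We characterize the best achievable predictive log-loss regret without either assumption. For any simulator and any convex class of priors that is dominated and has finite information radius $\kappa$, the minimax regret is given by a distortion–rate formula involving a single task, up to factors logarithmic in $T$ and $\kappa$ in the regret and sample size and an additive $T^{-2}$. We then consider simulators with conditionally independent, identically distributed, noisy rows, such as classification with a common input law and label noise. For these we prove a sharp inequality between predictive regret and misfit on histories of length $n$, with no dependence on the complexity of the simulator. Together the results show that labeled queries are nearly unnecessary. At a fixed noise level, for $n\gtrsim\log^3(nT)$ and every convex class of priors, $O(T\log(nT))$ histories give minimax regret within a factor $O(\log(nT))$, plus $(nT)^{-2}$, of the best obtainable from $T$ labeled tasks. The results are statistical and do not provide an efficient algorithm.

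## 1 INTRODUCTION

A PFN (Müller et al., 2022) is trained on simulated tasks to predict a target $y$ from a query $x$ and a data history $D$. Adaptive-PFN (Anonymous, 2026) exposes the posterior over selected latent variables, the *semantic path*, so that the prior can be replaced after training. The replacement is fitted to deployment histories, and a compatibility test checks it against those histories.

The fitted prior is therefore chosen for how well it explains $D$, but judged by how well it predicts $y$. These goals can differ. If each task is a coin and each history has $n$ tosses, histories determine only $n$ moments of the prior, while the prediction depends on moment $n+1$ (Robbins, 1956). Theorem 1 of Anonymous (2026) excludes this problem by assuming an identified exponential tilt with a full-rank Jacobian. In that paper's electricity experiment, the smallest singular value of the Jacobian is about $4\times10^{-4}$.

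This leaves two questions. How many deployment tasks does adaptation require when the prior is not identified? And how much is lost by fitting only histories, compared with retraining on tasks whose targets are also observed? We give three results.

- **Characterize the minimax regret.** For a dominated convex class of priors with finite information radius, $T$ tasks are worth, up to logarithmic factors, as much as a freely chosen message carrying $T$ times the information of one task (Theorem 1). The simulator is otherwise arbitrary.
- **Transfer fit to prediction.** Suppose rows are conditionally i.i.d. with a fixed noise level, and two priors have a bounded density ratio. If their history laws are within divergence $\varepsilon$ and $n\gtrsim\log^3(1/\varepsilon)$, the predictive regret is $O(\varepsilon\log^{3/2}(1/\varepsilon)/\sqrt n)$ (Theorem 2). The bound is sharp and contains no dimension.
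- **Adapt without labels.** For the same simulators, every convex class of priors, and $n\gtrsim\log^3(nT)$, histories match labeled tasks up to logarithmic factors and an additive $(nT)^{-2}$ (Theorem 3). Neither the prior nor the law of a history needs to be estimable.

Section 3 shows what fails without convexity, noise, or sufficiently long histories. Appendix A discusses earlier work.

## 2 MINIMAX PRIOR ADAPTATION

### 2.1 SHIFT CLASSES AND PREDICTIVE REGRET

A *task* $\tau$ consists of all latent variables drawn by the simulator. Given $\tau$, the simulator generates $(D,x,y)$. A prior $\pi$ on tasks induces a Bayes predictor $p_\pi(\cdot\mid x,D)$. The regret of a predictor $q$ is

$$\mathcal R(\pi,q)=\mathbb E_\pi\,\mathrm{KL}\big(p_\pi(\cdot\mid x,D)\,\|\,q(\cdot\mid x,D)\big).$$

The deployment prior belongs to a known *shift class* $\mathcal S$. If only semantic-path frequencies change, an Adaptive-PFN with exact networks computes $p_\pi$ by reweighting. Convex examples include all changes of path frequencies, all changes with a given bound on the density ratio, and the convex hull of a tilt family.

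From each deployment task we keep a *record* $O$, with law $P_\pi^O$. The main cases are a history, $O=D$, and a labeled task, $O=(D,x,y)$. The minimax regret is

$$\mathsf R_O(T)=\inf_{\widehat q}\ \sup_{\pi\in\mathcal S}\ \mathbb E\,\mathcal R(\pi,\widehat q),$$

where $\widehat q$ is any predictor computed from $T$ independent records. The infimum includes every form of retraining.

All spaces are standard Borel, logarithms are natural unless marked, and $c,C$ denote positive universal constants.

**Assumption 1** (Finite radius)**.** The laws of $(D,x,y)$ under $\pi\in\mathcal S$ have densities with respect to one probability measure. Moreover, for some law $P_{\rm ref}$ and some $\kappa<\infty$, we have $\mathrm{KL}(P_\pi^O\|P_{\rm ref})\le\kappa$ for all $\pi\in\mathcal S$.

The assumption holds with $\kappa=\log N$ if only the frequencies of $N$ semantic paths change. It also holds if every allowed prior is within KL divergence $\kappa$ of the training prior.

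### 2.2 A SINGLE-TASK FORMULA

A *random prior* $\Pi$ is a random element of $\mathcal S$ with finitely many values. A *message* $W$ is a finite-valued variable generated from $\Pi$ and independent randomness. Let $V$ be any side information that is independent of the test task given $\Pi$. The best predictor based on $V$ uses the prior $\mathbb E[\Pi\mid V]$. Its expected regret is a conditional mutual information:

$$B(V)=\mathbb E\,\mathcal R\big(\Pi,p_{\mathbb E[\Pi\mid V]}\big)=I(\Pi;y\mid x,D,V).$$

One record carries $I(\Pi;O)$ nats about the prior. Suppose that someone who knows $\Pi$ may send any message carrying $T$ times that much. The resulting worst-case regret is

$$\delta_O(T)=\sup_\Pi\ \inf\big\{B(W):\ I(\Pi;W)\le T\,I(\Pi;O)\big\}.\tag{1}$$

This expression contains no sample of size $T$ and no estimator. The number of tasks enters only as a multiplier.

**Theorem 1** (Minimax regret of prior adaptation)**.** *Let $\mathcal S$ be convex and let Assumption 1 hold. For all integers $T,J\ge1$,*

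$$\delta_O(T)\le\mathsf R_O(T),\qquad \mathsf R_O(2JT)\le J\,\delta_O(T)+2^{1-J}\kappa T.\tag{2}$$

Taking $J=\lceil\log_2(2T^3(1+\kappa))\rceil$ makes the last term at most $T^{-2}$. With $N$ semantic paths, $J=O(\log T+\log\log N)$.

The first inequality is the classical information argument behind Fano's method. The second says that this argument is nearly tight for every such class, even though actual records may spend almost all their information on features irrelevant to prediction. The proof starts from a useful message and repeatedly halves the information in it that the records have not yet supplied.

One consequence is that pairwise divergences determine the value of a record. Suppose another record $O'$ satisfies

$$\mathrm{KL}(P^{O'}_\pi\|P^{O'}_{\pi'})\le b\,\mathrm{KL}(P^O_\pi\|P^O_{\pi'})\qquad\text{for all }\pi,\pi'\in\mathcal S,$$

with $b$ a positive integer. Then $\delta_O(bT)\le\delta_{O'}(T)$, and so

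$$\mathsf R_O(2JbT)\le J\,\mathsf R_{O'}(T)+2^{1-J}\kappa bT.$$

It need not be possible to simulate one kind of record from the other.

### 2.3 TRANSFER FIT TO PREDICTION

We now assume that rows $Z_i=(x_i,y_i)$ are i.i.d. from a law $P_\tau$ given the task. The history is $D=Z_{1:n}$, and $(x,y)=Z_{n+1}$. Let $P_\pi^j$ be the law of $Z_{1:j}$, and write

$$K_j(\pi,\pi')=\mathrm{KL}(P_\pi^j\|P_{\pi'}^j).$$

By the chain rule, $\mathcal R(\pi,p_{\pi'})\le K_{n+1}-K_n$. Equality holds if all tasks share one input law.

**Assumption 2** (Noisy rows)**.** There are a probability law $Q$ and $\alpha\in(0,1]$ such that, for every task,

$$P_\tau\ge\alpha Q,\qquad P_\tau\ll Q,\qquad\int(dP_\tau/dQ)^2\,dQ\le1/\alpha.$$

Two examples have an arbitrary common input law. In $k$-class classification with all conditional class probabilities at least $\gamma$, uniform labels under $Q$ give $\alpha=\min(k\gamma,1/k)$. In regression with $y=f_\tau(x)+\mathcal N(0,\sigma^2)$ and $|f_\tau|\le b\sigma$, labels $\mathcal N(0,3\sigma^2/4)$ under $Q$ give $\alpha=e^{-2b^2}/2$. Neither example limits the input dimension or the complexity of the functions.

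**Theorem 2** (Dimension-free regret inequality)**.** *Let rows be conditionally i.i.d. and satisfy Assumption 2. For $\log(e/\alpha)\le\ell\le c\alpha n$, put $a=C\ell^{3/2}/\sqrt{\alpha n}$.*

*(a) If $|\log(d\pi/d\pi')|\le\ell$, then*

$$\mathcal R(\pi,p_{\pi'})\le K_{n+1}-K_n\le(e^a-1)(K_n+e^{-\ell}).\tag{3}$$

*(b) For arbitrary priors $\pi,\pi'$,*

$$\mathcal R(\pi,p_{\pi'})\le K_{n+1}-K_n\le e^a(K_n+e^{-\ell}).\tag{4}$$

We choose $c$ small enough that $a\le\ell/2$ throughout this range. When $\alpha n\ge\ell^3$, the factor in Equation 3 is $O(\ell^{3/2}/\sqrt{\alpha n})$.

The proof replaces real rows by artificial rows drawn from $Q$. A single replacement removes the need for row $n+1$, but introduces a bias that does not shrink with $K_n$. We remove this bias by replacing $k$ rows for many values of $k$ and extrapolating to $k=0$.

### 2.4 ADAPT WITHOUT LABELS

Write $\mathsf R_{\rm hist}$ and $\mathsf R_{\rm lab}$ for the minimax regrets with records $Z_{1:n}$ and $Z_{1:n+1}$. Labels can be discarded, so $\mathsf R_{\rm lab}(T)\le\mathsf R_{\rm hist}(T)$. The next theorem is an approximate converse.

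**Theorem 3** (Histories nearly match labeled tasks)**.** *Let rows be conditionally i.i.d. and satisfy Assumption 2, and let $\mathcal S$ be any convex class of priors. Let $T\ge3$ and $L=\log(nT)$, and suppose $\alpha n\ge CL$. Then*

$$\mathsf R_{\rm hist}(T')\le CL\,\mathsf R_{\rm lab}(T)+(nT)^{-2}\quad\text{whenever}\quad T'\ge CLT\exp\!\Big(\frac{CL^{3/2}}{\sqrt{\alpha n}}\Big).\tag{5}$$

The overhead $T'/T$ is $O(L)$ when $\alpha n\ge L^3$. It is $(nT)^{o(1)}$ as soon as $\alpha n/L\to\infty$.

Theorem 2 alone helps only when the law of a whole history can be estimated. Theorem 3 has no such requirement: whatever structure lets labeled tasks attain a small minimax regret, histories can exploit it too.

If $\mathcal S$ is a closed convex set of frequencies of finitely many semantic paths, the rule attaining $\mathsf R_{\rm hist}$ has the form $p_{\widehat\pi}$ with $\widehat\pi\in\mathcal S$ (Appendix B.1). In that case Equation 5 compares a reweighting of exact frozen networks with arbitrary supervised retraining.

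### 2.5 TILTS AND COMPATIBILITY

Theorem 2 also covers exponential tilts $p_\eta\propto e^{\eta^\top s(M)}p_0$, where $p_0$ is the training prior and $s(M)\in\mathbb R^{d_s}$ is a feature of the semantic path.

**Corollary 1** (Tilts without identification)**.** *Under the row assumptions of Theorem 2, let $\|s\|_2\le\omega$ with $\omega\ge1$, and put $\ell=4\omega+\log(eT/\alpha)$. If $\alpha n\ge C\ell^3$, some mixture of tilts $\widehat\pi$, computed from $T$ histories, satisfies*

$$\sup_{\|\eta\|_2\le1}\mathbb E\,\mathcal R(p_\eta,p_{\widehat\pi})\le\frac{C\,d_s\,\ell^{5/2}}{T\sqrt{\alpha n}}.$$

Equation 4 gives the compatibility null of Adaptive-PFN a predictive meaning. Suppose that simulated and deployment rows are both conditionally i.i.d. and satisfy Assumption 2 with the same $Q$. The deployment tasks need not belong to the simulator, because we may adjoin them to it. If a tilt reproduces the deployment history law exactly and $c\alpha n\ge\log(e/\alpha)$, its regret is at most $e^{-c\alpha n/2}$. This statement concerns the null itself, which non-rejection by a test does not establish.

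## 3 SHARPNESS AND NECESSITY

**Proposition 1.**

1. *Equation 3 has the optimal order. For every sufficiently large $\ell$, there are arbitrarily large $n$, a binary classification simulator with $\alpha=1/4$, and priors with $1/2\le d\pi/d\pi'\le3/2$ such that*
$$\mathcal R(\pi,p_{\pi'})\ge c\,\ell^{3/2}n^{-1/2}(K_n+e^{-\ell}).$$
2. *Theorem 3 needs $n$ to be at least of order $\log T$. For every $n$, there are a simulator with $\alpha=1/2$ and a convex class such that, for all $T$,*
$$\mathsf R_{\rm lab}(T)\le\frac{\log(T+2)}{T+1},\qquad\mathsf R_{\rm hist}(T)\ge e^{-Cn}.$$
3. *Assumption 2 cannot be dropped. For every $n$, some noiseless simulator and convex class satisfy the same upper bound on $\mathsf R_{\rm lab}$, while $\mathsf R_{\rm hist}(T)\ge c$ for all $T$.*
4. *Convexity cannot be dropped from Theorem 1. There are nonconvex classes with $\kappa=\log2$ for which $\delta_O(T)\le Te^{1-T/4}$ for all $T\ge4$, while $\mathsf R_O\ge c$ at any prescribed sample size.*

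Appendix C gives the constructions.

## 4 LIMITATIONS AND CONCLUSION

Theorems 1 and 3 prove that good rules exist but do not compute them. We have not shown that their logarithmic factors are optimal. The statements about PFNs assume exact networks. Theorems 2 and 3 need conditionally i.i.d. rows and Assumption 2, so they do not cover the time-series simulators or the unbounded linear signals of Anonymous (2026). Theorem 1 has neither restriction.

Within this scope, identification is not what determines the cost of adaptation. That cost is set by how much information a good predictor needs, relative to how much one task reveals. With noisy rows and sufficiently long histories, a labeled query changes this balance very little.

## APPENDIX ROADMAP

| Appendix | Contents |
|---|---|
| A | Related work |
| B | Theory and proofs: minimax duality, information halving, artificial rows |
| C | Constructions for Proposition 1 |

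## A RELATED WORK

**Empirical-Bayes regret.** A standard approach estimates the marginal law of the data and converts that error into regret. Jiang & Zhang (2009) proved such a conversion for Gaussian means. Chen & Wu (2026) obtained its sharp form for compactly supported priors using polynomial approximation. Polyanskiy & Wu (2021) developed regret lower bounds, and Cannella et al. (2026) analyzed pretrained estimators. These results use formulas that express the Bayes rule through the marginal density. For a general simulator no such formula exists. Li & Yang (2026) study the resulting identification limits in the binomial model.

**General minimax characterizations.** Metric entropy characterizes rates of density estimation under suitable conditions (Yang & Barron, 1999). A two-point modulus characterizes estimation of a scalar linear functional over a convex class (Donoho & Liu, 1991; Juditsky & Nemirovski, 2009). Here the target is an entire predictor, which the records may not determine. Chen et al. (2024) treat general decision problems over convex models, with bounds that can differ polynomially. The rate–distortion lower bound in Theorem 1 is classical; see Xu & Raginsky (2017). Learning a compressed target in place of the full parameter appears in Russo & Van Roy (2022) and Arumugam & Van Roy (2021). To our knowledge, the repeated compression in Lemma 2 and the resulting upper bound are new.

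**Artificial observations.** Hiding artificial samples among real ones is the idea of sample amplification (Axelrod et al., 2020; 2022). Its guarantees are additive in total variation and deteriorate as tasks accumulate, whereas we need a multiplicative guarantee. Adding corruption and extrapolating back is the principle of Cook & Stefanski (1994). Han & Niles-Weed (2024) observed that noise can replace a bound on alphabet size in finite de Finetti theorems. Our use of Markov's inequality on a grid follows Ehlich & Zeller (1964).

## B THEORY AND PROOFS

We first reduce minimax regret to Bayes regret and prove Theorem 1. We then bound the effect of one additional row, which gives Theorem 2. Combining the two arguments gives Theorem 3.

### B.1 BAYES AND MINIMAX REGRET

Let $(V,V')$ be independent of the test task given $\Pi$. The chain rule gives

$$B(V)=B(V,V')+I(V';y\mid x,D,V).\tag{6}$$

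In particular, additional side information never increases $B$.

We also use a continuity fact. For finitely many laws with densities $f_i\in[0,1]$ relative to their sum, the mutual information under weights $\lambda$ is

$$\sum_i\lambda_i\int f_i\log f_i-\int f_\lambda\log f_\lambda,\qquad f_\lambda=\sum_i\lambda_if_i.$$

This is continuous in $\lambda$ by bounded convergence. By the chain rule, the conditional informations below are also continuous in the joint law of their finite-valued variables.

**Lemma 1.** *(i) For every random prior, side information $V$, and $\varepsilon>0$, some finite-valued function $W$ of $V$ satisfies $B(W)\le B(V)+\varepsilon$. (ii) Under Assumption 1, $\mathsf R_O(T)=\sup_\Pi B(O_{1:T})$.*

*Proof.* **Quantization.** The quantity $B(V)$ is the expectation of a continuous function of the posterior probability vector of $\Pi$. Partition the simplex into finitely many small convex cells, and let $W$ name the cell containing that vector. The posterior given $W$ lies in the closure of the same cell. Uniform continuity proves (i).

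**Duality.** Let $\bar B$ be the supremum in (ii). A Bayes risk never exceeds the minimax risk, so $\bar B\le\mathsf R_O(T)$. For the converse, assume $\bar B<\infty$, and let $\nu$ dominate the laws of $(D,x,y)$. Consider the functions $g\ge0$ in $L^2(P_{\rm ref}^{\otimes T}\otimes\nu)$ with

$$\int g^2\,\nu(dy\mid x,D)\le1\quad\text{almost everywhere}.$$

They form a closed, bounded, convex set, which is weakly compact. Regard $g^2$ as a predictive subprobability density, and let $r_\pi(g)\in[0,\infty]$ be its expected regret.

The function $r_\pi$ is convex because $-\log$ is convex. It is also lower semicontinuous in norm. Indeed, norm convergence implies, along a subsequence, conditional $L^1$ convergence of $g^2$ almost everywhere. Lower semicontinuity of KL and Fatou's lemma then apply. Hence each set $\{r_\pi\le\bar B+\varepsilon\}$ is weakly closed.

Any finitely many of these sets intersect. Otherwise, separating the convex set of finite upper bounds on risk vectors from $(-\infty,\bar B+\varepsilon]^k$ gives a probability vector $\lambda$ such that

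$$\sum_{i=1}^k\lambda_ir_{\pi_i}(g)\ge\bar B+\varepsilon$$

whenever all $k$ risks are finite. But the Bayes rule for the weights $(1-\eta)\lambda_i+\eta/k$ has finite risks, and this sum is at most $\bar B/(1-\eta)$. For small $\eta$ this is a contradiction.

Compactness now gives one $g$ with $r_\pi(g)\le\bar B$ for all $\pi$. Completing $g^2$ to a probability density cannot increase its regret. □

**The minimax rule is a reweighting.** Suppose Assumption 2 holds and $\mathcal S$ is a closed convex set of frequencies of finitely many paths. The joint densities are bounded polynomials in these frequencies, relative to the law under uniform frequencies. Thus $B(O_{1:T})$ extends weakly continuously to all Borel laws on the compact set $\mathcal S$, and it attains its maximum $\mathsf R_O(T)$. The minimax rule is Bayes against a maximizing law. It therefore equals $p_{\mathbb E[\Pi\mid O_{1:T}]}$ almost surely. Assumption 2 makes all the data laws equivalent, so this equality holds under every allowed prior.

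### B.2 INFORMATION HALVING AND PROOF OF THEOREM 1

**Lemma 2.** *Let $\mathcal S$ be convex and let Assumption 1 hold. Let $S\ge1$ be an integer and $\beta,\delta\ge0$. Suppose that every random prior has a message $W$ with*

$$I(\Pi;W)\le S\,I(\Pi;O)+\beta,\qquad B(W)\le\delta.\tag{7}$$

*Then $\mathsf R_O(2SJ)\le J\delta+2^{1-J}S\kappa+2\beta$ for every integer $J\ge1$.*

*Proof.* Increase $\beta$ and $\delta$ by arbitrarily small amounts, so that both inequalities in Equation 7 can be made strict. Fix a random prior $\Pi$. Let $O_1,O_2,\ldots$ be its records, and write $\mathcal F_t=O_{1:t}$.

We construct deterministic times $t_j\le2S(j-1)$ and finite-valued variables $W_j$. Each $W_j$ is generated from $(\Pi,\mathcal F_{t_j})$ and independent randomness. Writing $\iota_j=I(\Pi;W_j\mid\mathcal F_{t_j})$, we will have

$$B(W_j,\mathcal F_{t_j})\le j\delta,\qquad\iota_1\le S\kappa+\beta,\qquad\iota_{j+1}\le\iota_j/2+\beta.\tag{8}$$

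Take $t_1=0$ and obtain $W_1$ from Equation 7. The bound on $\iota_1$ follows from $I(\Pi;O)\le\kappa$.

**Find a record that reveals little about the message.** Given $(\Pi,\mathcal F_{t_j})$, later records are independent of $W_j$. The chain rule and data processing give

$$\sum_{t=t_j}^{t_j+2S-1}I(W_j;O_{t+1}\mid\mathcal F_t)\le\iota_j.$$

Choose a time $t=t_{j+1}$ whose summand is at most $\iota_j/(2S)$.

**Compress the message.** Put $\Pi^+=\mathbb E[\Pi\mid W_j,\mathcal F_t]$. By convexity, $\Pi^+\in\mathcal S$. Conditional on $\mathcal F_t$, it takes finitely many values, so it is a random prior. The law of a task is linear in the prior. Hence, given $(W_j,\mathcal F_t)$, the next record and the test task each have the law induced by $\Pi^+$.

Apply Equation 7 to this conditional random prior, using fresh randomness, and call the message $W_{j+1}$. Averaging over $\mathcal F_t$ gives

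$$I(W_j;W_{j+1}\mid\mathcal F_t)\le S\,I(W_j;O_{t+1}\mid\mathcal F_t)+\beta\le\iota_j/2+\beta,$$

$$I(W_j;y\mid x,D,W_{j+1},\mathcal F_t)\le\delta.$$

Given $\mathcal F_t$, the variables $\Pi\to W_j\to W_{j+1}$ form a Markov chain. The first inequality therefore bounds $\iota_{j+1}$. The second inequality and Equation 6 give

$$B(W_{j+1},\mathcal F_t)\le\delta+B(W_j,W_{j+1},\mathcal F_t)\le\delta+B(W_j,\mathcal F_{t_j}).$$

This proves Equation 8.

The choice of message can be made measurably. The conditional law of $(\Pi,W_j)$ lies in a compact simplex. By continuity and strictness, a kernel from $W_j$ to a finite set that works at one point works in a neighborhood of it. Finitely many kernels therefore suffice.

**Discard the message.** Equation 8 gives $\iota_J\le2^{1-J}S\kappa+2\beta$. By Equation 6 and data processing,

$$B(\mathcal F_{t_J})\le B(W_J,\mathcal F_{t_J})+I(W_J;D,x,y\mid\mathcal F_{t_J})\le J\delta+\iota_J.$$

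Since $t_J\le2SJ$, the same bound holds for $B(O_{1:2SJ})$. Lemma 1(ii) completes the proof. □

*Proof of Theorem 1.* The records are independent given $\Pi$, so $I(\Pi;O_{1:T})\le T\,I(\Pi;O)$. Every finite-valued function of them is therefore feasible in Equation 1. Lemma 1(i) gives $\delta_O(T)\le\mathsf R_O(T)$.

For the second inequality, apply Lemma 2 with $S=T$, $\beta=0$, and any $\delta>\delta_O(T)$. □

### B.3 THE EFFECT OF ONE MORE ROW

We use three classical facts about a real polynomial $p$ of degree at most $m$.

- **Markov's inequality.** On $[0,k]$, $\max|p'|\le(2m^2/k)\max|p|$.
- **Chebyshev's inequality.** If $|p|\le1$ on $[-1,1]$, then $|p(u)|\le\cosh(m\operatorname{arcosh}|u|)\le e^{m\sqrt{2(|u|-1)}}$ for $|u|\ge1$.
- **Coppersmith & Rivlin (1992).** If $m\le k$ and $|p|\le1$ at $0,1,\ldots,k$, then $|p|\le Ce^{Cm^2/k}$ on $[0,k]$.

For a prior $\mu$ and a bounded function $v$ of the task, define

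$$X_j=\mathbb E_\mu[v(\tau)\mid Z_{1:j}],\qquad F_j=\mathbb E_\mu X_j^2.$$

The sequence $F_j$ is nondecreasing.

**Lemma 3.** *Suppose $P_\tau\ge\alpha Q$ for all $\tau$, $|v|\le1$, and $1\le\ell\le c\alpha n$. Then*

$$F_{n+1}+e^{-\ell}\le\exp\big(C\ell^{3/2}/\sqrt{\alpha n}\big)\,(F_n+e^{-\ell}).$$

*Proof.* Write $X=X_{n+1}$, choosing a symmetric version bounded by one. Put

$$F=F_{n+1},\qquad G=F+e^{-\ell},\qquad s=\sqrt{\ell\alpha n},\qquad k_*=\lfloor s/8\rfloor,\qquad b=\ell^2/s.$$

Thus $b=\ell^{3/2}/\sqrt{\alpha n}$. For small $c$, we have $s\le\alpha n$ and $k_*-1\ge s/16\ge8\ell$.

**Insert artificial rows.** Let $R_i=(dQ/dP_\tau)(Z_i)$. Given $\tau$, these variables are independent, lie in $[0,1/\alpha]$, and have mean one and variance at most $1/\alpha$. Averaging over subsets of $\{1,\ldots,n+1\}$, define

$$A_k=\operatorname*{avg}_{|U|=k}\prod_{i\in U}R_i,\qquad V_k=\operatorname*{avg}_{|U|=k}\prod_{i\in U}(R_i-1),\qquad\psi(k)=\mathbb E[vXA_k].$$

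Then $\psi(0)=F$. Let $\widetilde X_k$ be $X$ evaluated after its last $k$ rows are replaced by independent draws from $Q$. Symmetry and a change of measure give

$$\psi(k)=\mathbb E[v\widetilde X_k],\qquad\mathbb E\widetilde X_k^2=\mathbb E[X^2A_k].$$

For $k\ge1$, the variable $\widetilde X_k$ depends only on $Z_{1:n}$ and independent randomness. Thus $\psi(k)=\mathbb E[X_n\widetilde X_k]$, and

$$\psi(k)^2\le F_n\,\mathbb E[X^2A_k].\tag{9}$$

**Bound the change of measure.** Maclaurin's inequality gives $A_k\le A_1^k\le e^{kV_1}$. Since $e^u\le1+u+u^2$ for $u\le1$, and $s\le\alpha n$,

$$\mathbb Ee^{sV_1}\le e^{s^2/(\alpha n)}=e^\ell.$$

For $1\le k\le k_*$, apply Hölder's inequality with exponent $s/k$, using $|X|\le1$, and then the weighted arithmetic–geometric mean inequality:

$$\mathbb E[X^2A_k]\le F^{1-k/s}e^{k\ell/s}\le\Big(F+\frac ks e^{-\ell}\Big)e^{2k\ell/s}.\tag{10}$$

**Approximate by a polynomial.** Expanding the products gives $A_k=\sum_i\binom kiV_i$. Distinct products of the centered variables are orthogonal given $\tau$, so

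$$\mathbb EV_i^2\le\alpha^{-i}\Big/\binom{n+1}i\le\Big(\frac i{\alpha n}\Big)^i.$$

Let $c_i=\mathbb E[vXV_i]$ and $d=\lceil3\ell\rceil$. For $d<i\le k\le k_*$,

$$\binom ki|c_i|\le\Big(\frac{ek}{\sqrt{i\alpha n}}\Big)^i\le(e/8)^i\le e^{-i}.$$

Truncating $\psi(k)=\sum_i\binom kic_i$ at $i=d$ therefore changes it by at most $e^{-3\ell}$, and does not change it at $k=0$ or $k=1$. Define

$$p(u)=(1-u/s)^d\sum_{i=0}^d\binom uic_i.$$

This polynomial has degree at most $8\ell$. Its first factor cancels the exponential growth allowed by Equations 9 and 10. Hence

$$p(0)=F,\qquad p(1)\le\tfrac12\big(F_n+F+e^{-\ell}/s\big),\tag{11}$$

$$|p(k)|\le\sqrt{F_nG}+e^{-3\ell}\le2G\qquad(k=1,\ldots,k_*).\tag{12}$$

**Extrapolate when $b$ is small.** Let $\Gamma=\max_{[0,k_*]}|p'|$. Every point of this interval is within $1/2$ of an integer in it, so Markov's inequality gives

$$\Gamma\le\frac{128\ell^2}{k_*}\Big(2G+\frac\Gamma2\Big).$$

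If $b\le b_0$ for a small universal constant $b_0$, then $\Gamma\le CbG$. Since $p(0)-p(1)\le\Gamma$, Equation 11 yields

$$F-F_n\le2\Gamma+e^{-\ell}/s\le C_1bG.$$

Taking $b_0\le1/(2C_1)$ gives $G\le e^{2C_1b}(F_n+e^{-\ell})$.

**Extrapolate when $b>b_0$.** Apply the Coppersmith–Rivlin bound on $[1,k_*]$, and then Chebyshev's inequality at zero. The logarithm of the combined factor is $O(1+b+\sqrt b)=O(b)$. By Equation 12,

$$F\le A\big(\sqrt{F_nG}+e^{-3\ell}\big),\qquad A=e^{C_2b}.$$

Since $b\le\sqrt c\,\ell$, a small $c$ ensures $A\le e^{2\ell}$. Therefore

$$G\le A\sqrt{F_nG}+2e^{-\ell}\le G/2+A^2F_n/2+2e^{-\ell}.$$

It follows that $G\le4A^2(F_n+e^{-\ell})$. Finally, $4A^2\le e^{Cb}$ because $b>b_0$. □

### B.4 PROOF OF THEOREM 2

*Proof.* Let $\mu_t=t\pi+(1-t)\pi'$ and $v_t=d(\pi-\pi')/d\mu_t$, and let $F_j^{(t)}$ denote the corresponding $F_j$. If $f$ and $g$ are densities of $P_\pi^j$ and $P_{\pi'}^j$, then Taylor's formula gives

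$$F_j^{(t)}=\int\frac{(f-g)^2}{tf+(1-t)g},\qquad K_j=\int_0^1(1-t)F_j^{(t)}\,dt.\tag{13}$$

Suppose $|v_t|\le e^\lambda$, where $\lambda\in\{\ell,3\ell\}$. Apply Lemma 3 to $e^{-\lambda}v_t$ with parameter $3\lambda$. After adjusting the universal constants,

$$F_{n+1}^{(t)}-F_n^{(t)}\le(e^a-1)\big(F_n^{(t)}+e^{-\lambda}\big).\tag{14}$$

**Bounded density ratio.** In part (a), $|v_t|\le e^\ell$ for every $t$. Integrating Equation 14 against $(1-t)\,dt$ proves Equation 3.

**Arbitrary priors.** Assumption 2 makes every $K_j$ finite. Let $\varepsilon=e^{-3\ell}$ and $\pi''=(1-\varepsilon)\pi'+\varepsilon\pi$. Apply Equation 13 to the pair $(\pi,\pi'')$.

For $t\le1-\varepsilon$, we have $|v_t|\le1/\varepsilon$, so Equation 14 applies. For larger $t$, the bound $(f-g)^2\le f^2+g^2$ gives $(1-t)F_j^{(t)}\le1/t\le2$. Convexity also gives $K_n(\pi,\pi'')\le K_n(\pi,\pi')$. Hence

$$K_{n+1}(\pi,\pi'')\le e^a\big(K_n(\pi,\pi')+2\varepsilon\big).\tag{15}$$

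Let $\Lambda_j=dP_\pi^j/dP_{\pi'}^j$. Both predictive laws of the next row are mixtures of the $P_\tau$, so they inherit Assumption 2. Therefore

$$\mathbb E_\pi[\Lambda_{n+1}/\Lambda_n\mid Z_{1:n}]\le\alpha^{-2}.$$

Put $\eta=\varepsilon/\alpha^2$. By Jensen's inequality,

$$\begin{aligned}K_{n+1}(\pi,\pi')-K_{n+1}(\pi,\pi'')&=\mathbb E_\pi\log(1-\varepsilon+\varepsilon\Lambda_{n+1})\\&\le\mathbb E_\pi\log(1+\eta\Lambda_n)\le K_n(\pi,\pi')+\eta.\end{aligned}$$

The last step uses nonnegativity of the KL divergence from $P_\pi^n$ to $(P_{\pi'}^n+\eta P_\pi^n)/(1+\eta)$. Add Equation 15. Since $\ell\ge\log(e/\alpha)$ implies $2\varepsilon+\eta\le e^{-\ell}$, this proves Equation 4. □

### B.5 PROOFS OF THEOREM 3 AND COROLLARY 1

*Proof of Theorem 3.* The hypothesis implies $1/\alpha\le n$. Apply Equation 4 with $\ell=8L$. Since $a\le\ell/2$, every pair of priors satisfies

$$K_{n+1}\le2e^aK_n+e^{-4L}.$$

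For any random prior, $I(\Pi;Z_{1:j})=\mathbb EK_j(\Pi,\mathbb E\Pi)$. Generate $T$ labeled tasks from $\Pi$, and quantize them using Lemma 1(i). For every $\varepsilon>0$, this gives a message with

$$I(\Pi;W)\le2e^aT\,I(\Pi;Z_{1:n})+e^{-3L},\qquad B(W)\le\mathsf R_{\rm lab}(T)+\varepsilon.$$

Assumption 1 holds for histories with $P_{\rm ref}=Q^{\otimes n}$ and $\kappa=n\log(1/\alpha)\le nL$. Apply Lemma 2 with

$$S=\lceil2e^aT\rceil,\qquad\beta=e^{-3L},\qquad J=\lceil16L\rceil.$$

Here $S\kappa\le e^{7L}$, so the remainder is at most $2e^{-4L}+2e^{-3L}\le e^{-2L}$. Letting $\varepsilon\downarrow0$ gives

$$\mathsf R_{\rm hist}(2SJ)\le J\,\mathsf R_{\rm lab}(T)+(nT)^{-2}.$$

Minimax regret is nonincreasing in the sample size, so Equation 5 follows. □

*Proof of Corollary 1.* We have $|\log(dp_\eta/dp_{\eta'})|\le2\omega\|\eta-\eta'\|_2$. Cover the unit ball at radius $1/(\omega T)$ by at most $(3\omega T)^{d_s}$ of its points. Give the corresponding tilts equal weights, and let $\widehat\pi$ be the average of the posterior mean priors after $0,1,\ldots,T$ histories. This is the progressive mixture rule (Yang & Barron, 1999).

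The joint mixture density is at least any one component divided by the number of components. The chain rule and convexity of KL therefore give

$$\mathbb EK_n(p_\eta,\widehat\pi)\le\frac{d_s\log(3\omega T)}{T+1}+\frac2T.$$

Also, $|\log(dp_\eta/d\widehat\pi)|\le4\omega\le\ell$. Apply Equation 3, using $e^a-1\le2a$ and $e^{-\ell}\le1/T$. □

## C CONSTRUCTIONS FOR PROPOSITION 1

### C.1 NOISY PARITY

We use a simulator whose noise rate is visible on one side of a decoding threshold and hidden on the other. We then choose a shift whose visible effect is concentrated near that threshold.

**A concentrated function.** Let $r=\lfloor\ell/7\rfloor$. Define the Fejér polynomial $\Phi$, of degree $r-1$, by

$$\Phi(\sin^2\phi)=\Big(\frac{\sin r\phi}{r\sin\phi}\Big)^2.$$

Then $\Phi(0)=1$, and $0\le\Phi(u)\le\min\{1,1/(r^2u)\}$ on $[0,1]$. Chebyshev's inequality gives $|\Phi|\le6^r$ on $[-1,1]$.

Put $h(z)=\Phi(\sin(z/(3\sqrt r)))$. Let $Y=U+\xi$, where $U$ and $\xi$ are independent standard normals. For $0\le z\le4.7\sqrt r$, we have $0\le h(z)\le\min\{1,5/(r^{3/2}z)\}$. Also, $\Pr(Y>4.7\sqrt r)\le e^{-5r}$. Hence

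$$h(0)=1,\qquad\mathbb E[h(Y)^2;\,Y>0]\le Cr^{-3/2}.\tag{16}$$

Write $h(z)=\sum_{|j|<r}h_je^{i\omega_jz}$, where $\omega_j=j/(3\sqrt r)$ and $|h_j|\le6^r$. We have $\mathbb E[e^{2i\omega U}\mid Y]=e^{i\omega Y-\omega^2}$. Therefore the real function

$$v_0(U)=\sum_{|j|<r}h_je^{\omega_j^2}e^{2i\omega_jU}$$

satisfies $\mathbb E[v_0(U)\mid Y]=h(Y)$ and $|v_0|\le2r6^re^{r/9}\le e^{3r}$.

**The simulator.** Let $N\to\infty$ with $r$ fixed. Let $H$ be binary entropy in bits, and put $k=\lfloor N(1-H(1/4))\rfloor$. Inputs are uniform on $\mathbb F_2^k$. The label is $\langle g,x\rangle$, flipped with probability $\theta\in[1/8,1/2]$. Assumption 2 holds with $\alpha=1/4$.

Under the prior $\mu$, the vector $g$ is uniform. Independently, the task has one of two equally likely types.

- An *informative* task has $\theta=1/4-U\sqrt{3/(16N)}$, clipped to $[1/8,1/2]$, and $v=e^{-3r}v_0(U)$.
- A *pure-noise* task has $\theta=1/2$ and $v=-e^{-3r}\mathbb Ev_0(U)$.

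Thus $|v|\le1$ and $\mathbb E_\mu v=0$.

**The limiting experiment.** Fix $s\ge0$ and take $j=N+\lfloor s\sqrt N\rfloor$ rows. Let $E$ be the number of flipped labels. Given $E$, the rows are independent of $v$. Let $w$ be the largest integer with $\sum_{i\le w}\binom ji\le2^{j-k}/N$. Stirling's formula gives

$$w=j/4+c_1s\sqrt N+O(\log N),\qquad c_1=\frac{1-H(1/4)}{H'(1/4)}>0.$$

If $E\le w$, a union bound over the incorrect parities shows that the smallest number of disagreements with a parity equals $E$, with probability at least $1-1/N$.

Suppose instead that $w+C\log N\le E\le0.7j$. Given $E$, two independent label vectors on the same random inputs coincide with probability at most $2^{-j}+2^{-k}/\binom jE$. The $\chi^2$ divergence of the rows from the uniform law is therefore at most $2^{j-k}/\binom jE\le1/N$. Under the uniform law, the probability that some parity has at most $w$ disagreements is at most $1/N$.

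The remaining values of $E$ have probability $o(1)$. Thus the rows and $\min(E,w+1)$ can be simulated from each other, jointly with $v$, up to $o(1)$ in total variation.

By the local central limit theorem, $(j/4-E)/\sqrt{3N/16}$ for an informative task converges to $Y$. The convergence holds in total variation, jointly with $U$, after uniform smoothing over lattice cells. The limiting observation is therefore $Y$ if the task is informative and $Y>-b$, and a blank otherwise, where $b=4c_1s/\sqrt3$.

The quantity $F_j$ is the supremum of $\mathbb E[2vX-X^2]$ over statistics with $|X|\le1$. It consequently converges to

$$F(b)=e^{-6r}\left\{\frac12\mathbb E[h(Y)^2;Y>-b]+\frac{\big(\frac12\mathbb E[h(Y);Y>-b]\big)^2}{1-\frac12\Pr(Y>-b)}\right\}.$$

Equation 16 gives $F(0)\le Ce^{-6r}r^{-3/2}$. If $f_Y$ is the density of $Y$, then for large $r$,

$$F'(0)=\tfrac12e^{-6r}f_Y(0)\Big(1+\tfrac23\mathbb E[h(Y);Y>0]\Big)^2\ge ce^{-6r}.$$

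Choose $s>0$ small and then $N$ large. Averaging the increments between $N$ and $N+\lfloor s\sqrt N\rfloor$ gives an $n$ in this range with

$$F_{n+1}-F_n\ge ce^{-6r}/\sqrt n,\qquad F_n+e^{-\ell}\le Ce^{-6r}r^{-3/2}.$$

Finally, take $\pi=(1+v/2)\mu$ and $\pi'=\mu$. The likelihood ratio of $j$ rows is $1+X_j/2\in[1/2,3/2]$. Thus $K_n\le F_n/4$. Strong convexity of $u\log u$ on this interval gives

$$\mathcal R(\pi,p_{\pi'})=K_{n+1}-K_n\ge(F_{n+1}-F_n)/12.$$

This proves part 1. □

### C.2 SHORT OR NOISELESS HISTORIES

Let $\mathcal S$ be the segment between two priors $\pi_0,\pi_1$ that have a common input law and the same history law. Every rule based on histories has the same distribution under both. Pinsker's inequality and the triangle inequality give

$$\mathsf R_{\rm hist}(T)\ge\tfrac12\,\mathrm{TV}\big(P_{\pi_0}^{n+1},P_{\pi_1}^{n+1}\big)^2.$$

For a random prior on this segment, $T+1$ labeled records depend on $\Pi$ only through the number of tasks drawn from $\pi_1$. Hence $I(\Pi;O_{1:T+1})\le\log(T+2)$. The terms $I(\Pi;O_{t+1}\mid O_{1:t})$ are nonincreasing in $t$, and the last of them bounds $B(O_{1:T})$. Lemma 1 gives $\mathsf R_{\rm lab}(T)\le\log(T+2)/(T+1)$.

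For part 2, use coins with biases $\theta_i=\frac14+\frac i{2(n+1)}$ for $0\le i\le n+1$. Give coin $i$ weight $2^{-n}\binom{n+1}i$, using even $i$ for $\pi_0$ and odd $i$ for $\pi_1$. By finite differences, the first $n$ moments agree. The probabilities of $n+1$ heads differ by

$$2^{-n}(n+1)!\,(2n+2)^{-n-1}\ge(4e)^{-n-1}.$$

For part 3, let $x$ be uniform on a large finite field and let $y=g(x)$. Under $\pi_0$, the polynomial $g$ is uniform among those of degree less than $n$. Under $\pi_1$, it is uniform among those of degree at most $n$. Values at any $n$ distinct inputs are independent and uniform under both priors, so the history laws agree. The $n+1$ rows always fit a polynomial of degree less than $n$ under $\pi_0$. Under $\pi_1$, they do so with probability tending to zero as the field grows. The total variation therefore tends to one. □

### C.3 A NONCONVEX CLASS

Under one prior, let the record be uniform on a set of even size $N$, and let $y=0$. For each subset $A$ of size $N/2$, include a prior under which the record is uniform on $A$ and $y=1$. Take $D=O$ and a constant query. The uniform reference law gives $\kappa=\log2$.

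For a random prior, let $m$ be the smaller of the probabilities of its two types, $y=0$ and $y=1$. Record laws of different types are at total variation $1/2$, so Pinsker's inequality gives $I(\Pi;O)\ge m/4$. The type has entropy at most $m\log(e/m)$.

If $\log(e/m)\le T/4$, the type is a feasible message and has zero regret. Otherwise, a constant message has regret at most $(T/4)e^{1-T/4}$. This proves the bound on $\delta_O(T)$.

Now give the two types equal probability and choose $A$ uniformly. For any fixed number of records, including the test history, their joint laws under the two types converge to each other in total variation as $N\to\infty$. The Bayes regret therefore tends to $\log2$, which proves part 4. □
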